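# Semi-Decentralized Federated Convex Learning with Near-Optimal Uplink Traffic and Client Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning, servers can broadcast cheaply, while uploads and computation at the client nodes are scarce. We ask how much of these two resources is needed to minimize an average of $C$ convex Lipschitz losses in $M$ variables to high accuracy. We assume no smoothness, strong convexity, or similarity between clients. The best previous guarantees in this generality come from cutting-plane methods, which use $\tilde O(CM^2)$ uplink bits and $\tilde O(CM)$ client evaluations. We improve both by polynomial factors. Our first algorithm uses $\tilde O(CM+M^2)$ bits. For $C\ge M$, this is within one logarithmic factor of the cost of averaging one vector per client. Our second algorithm uses $\tilde O(C\sqrt M+\mathrm{poly}(M))$ client evaluations, and we prove that every randomized algorithm needs $\tilde\Omega(C\sqrt M)$. Thus the first-order oracle complexity of high-accuracy convex finite sums is $\tilde\Theta(C\sqrt M)$ once $C$ exceeds a fixed power of $M$.

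## I. Introduction

Federated learning trains a model on data that remain on many devices [1]. At the wireless edge, a server reaches all of its client nodes with one broadcast, but each client has to upload its own information. Each request to a client also consumes its time and energy.

Sun, Shao, Mao, Wang, and Zhang [2] studied semi-decentralized federated edge learning (SD-FEEL), in which several connected edge servers share the coordination of a large client population. They analyzed local stochastic gradient methods for smooth losses with bounded gradient dissimilarity. Their latency model charges for client computation, client uploads, and traffic between servers. Their results describe particular algorithms, and leave open how little the clients could contribute under the best algorithm.

We address this question for convex losses with arbitrary data heterogeneity. We require the cost to depend only polylogarithmically on the inverse accuracy. In the known methods for this setting, every client evaluates and uploads about $M$ subgradients. We show that, in a large population, the average client needs to upload only logarithmically many subgradients and to evaluate its loss about $\sqrt M$ times. Both figures are optimal up to logarithmic factors.

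### A. Related Works

Tsitsiklis and Luo [3] introduced the communication complexity of convex optimization and gave a two-party protocol with $\tilde O(M^2)$ bits. Its direct extension to $C$ parties costs $\tilde O(CM^2)$ bits. Alistarh and Korhonen [4] proved lower bounds for point-to-point communication and listed the broadcast model as an open problem.

Better protocols are known for special losses. Improving on [5], Ghadiri et al. [6] obtained $\tilde O(CM+M^2)$ bits for least squares and $\tilde O(CM^{3/2}+M^2)$ bits for linear programming. These are point-to-point bounds, quoted here for polynomially bounded condition numbers and logarithmic word length. For general convex losses that depend on $M_i$ coordinates each, their broadcast bound is $\tilde O(\sum_iM_i^2)$. For a fully shared model, this is again $\tilde O(CM^2)$. Compression methods with linear convergence, such as [7], require smoothness and depend polynomially on a condition number.

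The situation for oracle complexity is similar. The dimension-free complexity of finite sums is understood [8], and is polynomial in $1/\varepsilon$ for nonsmooth losses. At high accuracy, Dong et al. [9] use $\tilde O(\sum_iM_i)$ subgradients, which is $\tilde O(CM)$ here. Clarkson's sampling algorithms [10] likewise test each constraint $\tilde O(M)$ times. To our knowledge, no polynomial improvement on either general bound was known.

**Table I. High-accuracy minimization of general convex losses**

| Method | Uplink traffic | Client evaluations |
|---|---|---|
| Cutting planes [3], [6], [9] | $\tilde O(CM^2)$ bits | $\tilde O(CM)$ |
| Algorithm 1 | $\tilde O(CM+M^2)$ bits | $\tilde O(CM)$ |
| Algorithm 2 | $\tilde O(CM+\mathrm{poly}(M))$ real numbers | $\tilde O(C\sqrt M+\mathrm{poly}(M))$ |
| Lower bounds (Section V) | $\Omega(CM)$ bits | $\tilde\Omega(C\sqrt M)$ |

Our algorithms build on several earlier ideas. Subtracting subgradients at a randomly refreshed anchor comes from variance reduction [11], [12]. Selecting clients by reported norms appears in [13], and discarding constraints by sampling comes from [10]. The log-concave potentials follow center-of-gravity and annealing methods [14], [15], whose relation to interior-point methods is developed in [16], [17]. We also use accuracy certificates [18] and minimization over small balls [19]. Our oracle lower bound hides a chain at random indices, as in [19], and protects it with a homogeneous variant of the wall function of Bubeck et al. [20].

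### B. Main Contributions

- We give an algorithm with $O\big((C+M)M\log(1/\varepsilon)\log(2M/\varepsilon)\big)$ expected uplink bits, for all $C$ and $M$ (Theorem 1). Its main ingredient is a soft cut built from a single sampled client. Convexity makes this cut safe on average, although the client's own minimizer may be far from the global one.
- We give an algorithm with $\tilde O(C\sqrt M+\mathrm{poly}(M))$ evaluations, of which $\tilde O(C+\mathrm{poly}(M))$ return subgradients (Theorem 2). A random sample of clients defines a convex body. Almost all losses are nearly affine on the local ellipsoids of this body, and $\tilde O(\sqrt M)$ such ellipsoids lead to the optimum.
- We prove a matching $\tilde\Omega(C\sqrt M)$ bound for all randomized first-order algorithms (Theorem 3). A standard information argument gives the lower bound on uplink traffic (Proposition 1).

### C. Organizations

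Section II describes the system and the first algorithm, which is analyzed in Section III. Section IV presents and analyzes the second algorithm. Section V contains the lower bounds, and Section VI concludes. Two lemmas on log-concave distributions are proved in the Appendix.

### D. Notations

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. For a positive definite matrix $\Sigma$, let
$$\|v\|_\Sigma=(v^{\mathrm T}\Sigma v)^{1/2},\qquad |u|_\Sigma=(u^{\mathrm T}\Sigma^{-1}u)^{1/2}.$$
The first norm measures slopes and the second measures displacements, so that $\langle v,u\rangle\le\|v\|_\Sigma|u|_\Sigma$. Constants in $O(\cdot)$ are absolute. A tilde hides powers of $\log(2CM/\varepsilon)$. Throughout, $0<\varepsilon\le1/2$.

## II. System Model

### A. Semi-Decentralized System

There are $C$ client nodes, each attached to one edge server. The servers form a connected graph. We fix a spanning tree and call its root the *coordinator*. Sums are collected along the tree, and the coordinator's announcements are relayed along it and then broadcast in each cluster.

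Client $i$ holds a fraction $m_i>0$ of the $N$ data samples. These fractions are public. The task is to find $\hat w$ in the unit ball $\mathcal W\subset\mathbb R^M$ with $F(\hat w)-F^*\le\varepsilon$, where
$$F(w)=\sum_{i=1}^Cm_iF_i(w),\qquad F^*=F(w^*)=\min_{\mathcal W}F .$$

**Assumption 1.** Each $F_i:\mathbb R^M\to\mathbb R$ is convex and $1$-Lipschitz. We write $\nabla F_i$ for a fixed measurable selection of subgradients.

The *uplink traffic* is the total number of bits sent by clients. Speakers and message boundaries are determined by the preceding communication, so silence carries no information. A *client evaluation* computes $F_i(w)$, and possibly $\nabla F_i(w)$, for one client at one point.

Put $f_i=m_iF_i$, $g_i=m_i\nabla F_i$, and $g=\sum_ig_i$. For an *anchor* $a\in\mathcal W$, define
$$B_i(w;a)=f_i(w)-f_i(a)-\langle g_i(a),w-a\rangle,\qquad B=\sum_iB_i .$$
Each $B_i(\cdot\,;a)$ is nonnegative, convex, and $2m_i$-Lipschitz, with subgradient $g_i(w)-g_i(a)$ at $w$. Hence
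$$\langle g_i(w)-g_i(a),\,w^*-w\rangle\le B_i(w^*;a). \tag{1}$$
We also use
$$G(w)=\langle g(w),w-w^*\rangle=\big(F(w)-F^*\big)+B(w^*;w). \tag{2}$$
Both terms on the right are nonnegative on $\mathcal W$.

### B. Training Algorithm

Let $Q$ round every coordinate toward zero to a multiple of $\varepsilon/\sqrt M$. Put $\hat g_i=m_iQ(\nabla F_i)$ and $\hat g=\sum_i\hat g_i$. Then $\|\hat g_i\|\le m_i$ and $\|\hat g_i-g_i\|\le m_i\varepsilon$. Counting lattice points in a ball shows that a rounded subgradient takes $O(M\log(1/\varepsilon))$ bits.

The nodes maintain a convex function $V_t$, an anchor $a_t$, and a total weight $W_{t-1}$. Let $\nu_t$ be the distribution on $\mathcal W$ with density proportional to $e^{-V_t}$. Denote its mean by $w_t$ and its covariance by $\Sigma_t$, and write $\|\cdot\|_t=\|\cdot\|_{\Sigma_t}$. Let $L_0=\ln(2M/\varepsilon)$ and $\overline W=ML_0/\varepsilon$. The absolute constant $\beta$ is fixed in Lemma 4.

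**Algorithm 1.** Start with $V_1=0$, $a_1=0$, and $W_0=1$, and collect $\hat g(a_1)$. Iteration $t$ has four steps.

*1) Scalar reports.* Client $i$ computes $h_i=\hat g_i(w_t)-\hat g_i(a_t)$. It reports the least integer $j\ge0$ for which $r_i=m_i\varepsilon2^j$ is at least $\|h_i\|_t$. Let $R_t=\sum_ir_i$.

*2) One upload.* The coordinator selects client $I=i$ with probability $r_i/R_t$. This client uploads $h_I$. Set $h=R_th_I/r_I$ and $q=\hat g(a_t)$.

*3) Soft cut.* Set
$$S_t=R_t+\|q\|_t,\qquad \eta_t=\min\{1/S_t,\,W_{t-1}\},\qquad W_t=W_{t-1}+\eta_t .$$
With $X(w)=\langle q,w-w_t\rangle$ and $Y(w)=\langle h,w-w_t\rangle$, let
$$V_{t+1}=V_t+\varphi_t,\qquad \varphi_t=\beta\eta_t\big[\,4(X+Y)+(X_++Y)+Y_+\big]. \tag{3}$$

*4) Anchor update.* With probability $2\eta_t/W_t$, set $a_{t+1}=w_t$ and collect $\hat g(w_t)$ from all clients. Otherwise keep $a_{t+1}=a_t$. If $W_t\ge\overline W$, return $a_{t+1}$.

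The probability in step 4 is at most one because $\eta_t\le W_{t-1}$. Each $\varphi_t$ is convex, so each $\nu_t$ is log-concave.

## III. Theoretical Analysis

### A. Convergence Analysis

We use the following standard facts [21, Section 5].

**Lemma 1.** One-dimensional marginals of log-concave distributions are log-concave. A log-concave random variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|\ge x)\le e^{1-x}$.

The density bound gives $\Pr(Z\ge x)\ge1/e-x$ for $x\ge0$, and $\mathbb EZ_+=\frac12\mathbb E|Z|\ge1/8$.

Both algorithms are analyzed through the density that they assign to $w^*$.

**Lemma 2.** Let $K\subseteq\mathcal W$ be a convex body and let $V$ be convex and $\Lambda$-Lipschitz. Let $\nu\propto e^{-V}$ on $K$ have mean $\bar w$ and covariance $\Sigma$. Define
$$\Phi(w)=V(w)+\ln\frac{\int_Ke^{-V}}{\operatorname{vol}K},\qquad H=1+M\ln(1+2\Lambda).$$
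Then every $w\in K$ satisfies
$$\Phi(w)\ge-H,\qquad |w-\bar w|_\Sigma\le4+2M+H+\Phi(w).$$

The proof is in the Appendix. Note that adding a function $\varphi$ to $V$ changes $\Phi(w)$ by
$$\varphi(w)+\ln\mathbb E_\nu e^{-\varphi}. \tag{4}$$
The next two lemmas bound these two terms for Algorithm 1. We write $\mathbb E_t$ for expectation given the history before iteration $t$.

**Lemma 3.** We have $\mathbb E_t\varphi_t(w^*)\le\beta\eta_t\big[-4G(w_t)+2G(a_t)+16\varepsilon\big]$.

*Proof.* The history determines $\eta_t$. Evaluate $X$ and $Y$ at $w^*$, and put $\overline Y=\mathbb E_tY=\sum_i\langle h_i,w^*-w_t\rangle$. Since $\|w^*-w_t\|\le2$,
$$X+\overline Y=\langle\hat g(w_t),w^*-w_t\rangle\le-G(w_t)+2\varepsilon .$$
By (1) and (2),
$$\overline Y\le\mathbb E_tY_+=\sum_i\langle h_i,w^*-w_t\rangle_+\le\sum_i\big(B_i(w^*;a_t)+4m_i\varepsilon\big)\le G(a_t)+4\varepsilon .$$
Therefore $X_++\overline Y=\max\{X+\overline Y,\overline Y\}\le G(a_t)+4\varepsilon$. Substituting these three bounds into (3) proves the claim. ∎

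**Lemma 4.** For a sufficiently small absolute constant $\beta\le1/65$,
$$\mathbb E_t\ln\mathbb E_{\nu_t}e^{-\varphi_t}\le-\frac{\beta}{16}\eta_t(S_t-\varepsilon)+\frac{\beta}{32}.$$

*Proof.* Fix $I$. Under $\nu_t$, the variables $X$ and $Y$ are centered, with standard deviations $\|q\|_t$ and $\|h\|_t\le R_t$. Lemma 1 gives
$$\mathbb E_{\nu_t}\varphi_t\ge\beta\eta_t(\|q\|_t+\|h\|_t)/8 .$$
Let $X'$ and $Y'$ be the standardized variables, taken to be zero if the variance vanishes. Since $\eta_t(\|q\|_t+\|h\|_t)\le1$, we have $|\varphi_t|\le6\beta\max\{|X'|,|Y'|\}$. The tail bound in Lemma 1 then gives $\mathbb E_{\nu_t}[\varphi_t^2e^{|\varphi_t|}]\le c_1\beta^2$ for an absolute constant $c_1$. From $e^{-x}\le1-x+x^2e^{|x|}$ we obtain
$$\ln\mathbb E_{\nu_t}e^{-\varphi_t}\le-\beta\eta_t(\|q\|_t+\|h\|_t)/8+c_1\beta^2 .$$
Finally, $r_i\le2\|h_i\|_t+m_i\varepsilon$ implies $\mathbb E_t\|h\|_t=\sum_i\|h_i\|_t\ge(R_t-\varepsilon)/2$. Choose $\beta\le1/(32c_1)$. ∎

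**Theorem 1.** Under Assumption 1, Algorithm 1 returns $\hat w$ with $\mathbb EF(\hat w)-F^*=O(\varepsilon)$. In expectation, it performs $O(ML_0)$ iterations and $O(L_0)$ anchor updates, and its uplink traffic is
$$O\big((C+M)\,M\,\log(1/\varepsilon)\,\log(2M/\varepsilon)\big)\ \text{bits}.$$

*Proof.* Let $\Phi_t$ be the potential of Lemma 2 for $V_t$ and $K=\mathcal W$, evaluated at $w^*$. Define
$$\Psi_t=\Phi_t+2\beta W_{t-1}G(a_t).$$
Step 4 gives
$$\mathbb E_t\big[W_tG(a_{t+1})\big]=W_{t-1}G(a_t)-\eta_tG(a_t)+2\eta_tG(w_t).$$
Combine this with (4) and Lemmas 3 and 4. All terms involving $G$ cancel. Since $\eta_tS_t=1$ unless $\eta_t=W_{t-1}$, we get
$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-\frac\beta{32}+\frac\beta{16}\mathbb 1\{\eta_t=W_{t-1}\}+17\beta\varepsilon\eta_t . \tag{5}$$

Let $T$ be the number of iterations. For $t\le T$ we have $W_t\le2\overline W$. Whenever the indicator in (5) equals one, the weight doubles, so this happens at most $\log_2(2\overline W)$ times.

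We next bound $\Phi_t$ from below. Since $\Sigma_t\preceq I$, we have $R_t\le5$. Together with $r_i\ge m_i\varepsilon$, this gives $\|h\|\le10/\varepsilon$. Thus $\varphi_t$ is $(\eta_t/\varepsilon)$-Lipschitz, and every $V_t$ is $(2\overline W/\varepsilon)$-Lipschitz. Lemma 2 yields $\Phi_t\ge-O(ML_0)$.

Sum (5) up to $T_n=\min\{T,n\}$ and use $\Psi_1\le2\beta$. For every $n$,
$$\frac\beta{32}\,\mathbb ET_n+2\beta\,\mathbb E\big[W_{T_n}G(a_{T_n+1})\big]=O(ML_0).$$
Both terms are nonnegative. Monotone convergence gives $\mathbb ET=O(ML_0)$. Fatou's lemma gives $\mathbb EG(\hat w)=O(ML_0/\overline W)=O(\varepsilon)$, and the error bound follows from (2).

The expected number of anchor updates is $\mathbb E\sum_t2\eta_t/W_t\le2\ln(2\overline W)=O(L_0)$. Each update, like the initialization, costs $O(CM\log(1/\varepsilon))$ bits. Steps 1 and 2 cost $O((C+M)\log(1/\varepsilon))$ bits per iteration. ∎

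Dividing $\varepsilon$ by an absolute constant gives expected error at most $\varepsilon$ with the same bounds.

### B. Discussions

**Remark 1 (Broadcast model).** If every message is heard by all nodes, the coordinator only has to announce $I$ and the coin of step 4. Theorem 1 then bounds the total communication. It improves the bound $\tilde O(CM^2)$ by a factor of $\min\{C,M\}$, up to logarithms. For $C\le M$, its order is that of the two-party protocol in [3].

**Remark 2 (Traffic between edge servers).** A tree edge carries one partial sum of the $r_i$ per iteration. The client $I$ is selected by walking down the tree in proportion to these sums. Every node can update $V_t$ from $R_t$, $h_I/m_I$, $r_I/m_I$, the coin, and the current $q$. The $m_i$ are multiples of $1/N$, so a partial sum of anchor subgradients takes $O(M\log(N/\varepsilon))$ bits. Each inter-server link and each cluster downlink therefore carries
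$$O\big(ML_0\,(M\log(1/\varepsilon)+\log N)\big)$$
bits in expectation, on any connected topology.

**Remark 3 (Computation).** As in [3], Theorem 1 does not charge for local computation, and the nodes compute the moments of $\nu_t$ exactly. Every client also evaluates a subgradient in every iteration. The next section reduces the number of evaluations.

## IV. Training with Few Client Evaluations

### A. Training Algorithm

Let $\rho\le1/10$ be the absolute constant of Lemma 8 below. Put
$$L=\lceil\ln(2CM/\varepsilon)\rceil,\qquad P=c_0ML,\qquad H=1+M\ln(1+10CP^4/\varepsilon).$$
Here $c_0$ is a sufficiently large absolute integer, chosen after $\rho$. Since $H=O(M(L+\ln c_0))$, we may assume $H\le\rho P/40$. Also put
$$J=\lceil10\ln(CP^3)\rceil,\qquad k_{\max}=\big\lceil20H/(\rho\sqrt M)\big\rceil\le P .$$

We use the following sampling result [15], [22]. Let $K\subseteq\mathcal W$ be a convex body with a membership oracle and a known inscribed ball of radius $b$. One can sample within total variation distance $\xi$ of the density proportional to $e^{-\langle\theta,\cdot\rangle}$ on $K$. The number of oracle calls is polynomial in $M$, $\ln(2/b)$, $\ln(2+\|\theta\|)$, and $1/\xi$.

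**Algorithm 2.** Start with the anchor $a=0$. Run one phase for each $\Gamma=2,1,\frac12,\dots$ with $\Gamma>\varepsilon$. Within a phase, write $B_i=B_i(\cdot\,;a)$ and set
$$\tau=P^6\Gamma/C,\qquad\gamma=\Gamma/P^3,\qquad\delta=\Gamma/P^5 .$$
Collect $f_i(a)$ and $g_i(a)$ from all clients. Draw a multiset $\mathcal S$ of $P^4$ independent uniform clients, and define
$$K=\{w\in\mathcal W:\ B_i(w)\le\tau\ \text{ for all }i\in\mathcal S\}.$$
Set $\theta_1=0$. Iteration $k$ of the phase has four steps.

*1) Local ellipsoid.* Let $\nu_k\propto e^{-\langle\theta_k,\cdot\rangle}$ on $K$. Let $w_k$ and $A_k$ be the empirical mean and covariance of $P^6$ samples from $\nu_k$. From now on, $\|\cdot\|_k$ and $|\cdot|_k$ denote the norms defined by $A_k$. Let
$$E_k=\{w:|w-w_k|_k\le\rho\}.$$

*2) Probing.* Broadcast $J$ fresh samples from $\nu_k$. Client $i$ is *flagged* if $B_i>2\tau$ at any of them.

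*3) Local certificate.* The tangent of $B_i$ at $z$ is
$$b_{i,z}(w)=B_i(z)+\langle g_i(z)-g_i(a),w-z\rangle .$$
To estimate the tangent $\ell_z(w)=F(z)+\langle g(z),w-z\rangle$ of $F$, draw $n=P^{27}$ fresh uniform clients $i_1,\dots,i_n$ and form
$$\tilde\ell_z=\ell_a+\sum_{i\text{ flagged}}b_{i,z}+\frac Cn\sum_{l:\ i_l\text{ unflagged}}b_{i_l,z}. \tag{6}$$
Starting from $E_k$, perform $P$ center-of-gravity cuts. Cut $j$ takes the centroid $y_j$ of the current body and keeps the points with $\tilde\ell_{y_j}(w)\le\tilde\ell_{y_j}(y_j)$. Stop early if a slope is zero. By the minimax theorem, there is a probability vector $\lambda$ such that $\bar\ell_k=\sum_j\lambda_j\tilde\ell_{y_j}$ satisfies
$$\min_{E_k}\bar\ell_k=\min_{E_k}\max_j\tilde\ell_{y_j}.$$
Let $z_k$ be a point $y_j$ with the smallest value of $\tilde\ell_{y_j}(y_j)$. Let $s_k$ be the slope of $\bar\ell_k$, and put $\sigma_k=\|s_k\|_k$.

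*4) Update.* If $\sigma_k\le\gamma$, end the phase and take $y_j$ as the next anchor with probability $\lambda_j$. Otherwise set $v_k=\rho s_k/\sigma_k$ and $\theta_{k+1}=\theta_k+v_k$.

The output is the last $z_k$ of the last phase. The algorithm aborts if a phase needs more than $k_{\max}$ iterations, or if more than $JC/P^3$ clients are flagged in an iteration.

Put $b=\varepsilon/(8C)\le\tau/8$. Since $B_i(a)=0$ and $B_i$ is $2$-Lipschitz, $K$ contains the ball of radius $b$ centered at $(1-b)a$. Hence the sampler applies. We first analyze the algorithm with exact samples, and account for the sampling error in Theorem 2.

### B. Convergence Analysis

Fix a phase whose anchor satisfies $B(w^*;a)\le\Gamma$. We first show that $K$ retains the optimum and excludes every point at which many of the $B_i$ are large.

**Lemma 5.** With probability at least $1-P^{-2}-e^{-P/2}$, we have $w^*\in K$, and every $w\in K$ satisfies $B_i(w)>2\tau$ for at most $C/P^3$ clients.

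*Proof.* By Markov's inequality, $\Pr(w^*\notin K)\le P^4\Gamma/(C\tau)=P^{-2}$.

Take a $b$-net of $\mathcal W$ of size at most $(3/b)^M\le e^{P/2}$. Call a net point *crowded* if more than $C/P^3$ clients have $B_i>3\tau/2$ there. For a given crowded point, $\mathcal S$ misses all of these clients with probability at most $e^{-P}$. Except with probability $e^{-P/2}$, this happens at no crowded point.

Let $w\in K$, and let $w'$ be a nearest net point. Then $B_i(w')\le\tau+2b<3\tau/2$ for all $i\in\mathcal S$, so $w'$ is not crowded. Moreover, $B_i(w)>2\tau$ implies $B_i(w')>3\tau/2$. ∎

On this event, at most $JC/P^3$ clients are flagged in any iteration.

Let $\bar w_k$ and $\Sigma_k$ be the true mean and covariance of $\nu_k$. Lemma 1 bounds the fourth moments of standardized marginals. Chebyshev's inequality therefore shows that
$$|w_k-\bar w_k|_{\Sigma_k}\le\rho^2,\qquad(1-\rho)\Sigma_k\preceq A_k\preceq(1+\rho)\Sigma_k, \tag{7}$$
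except with probability $O(M^2/(\rho^4P^6))\le P^{-3}$.

**Lemma 6.** Suppose that (7) holds. Except with probability $O(P^{-3})$, every estimate formed in iteration $k$ satisfies
$$|\tilde\ell_z(w)-\ell_z(w)|\le\delta\,(1+|w-w_k|_k)\qquad\text{for all }w\in\mathbb R^M. \tag{8}$$

*Proof.* A client with $\nu_k(B_i>2\tau)>0.1$ is unflagged with probability at most $0.9^J\le1/(CP^3)$. So, except with probability $P^{-3}$, every unflagged client has $\nu_k(B_i\le2\tau)\ge0.9$.

Let $E^+=\{w:|w-\bar w_k|_{\Sigma_k}\le1/4\}$. By Lemma 1, a closed halfspace that meets $E^+$ has measure at least $1/e-1/4>0.1$. By separation, every closed convex set of measure at least $0.9$ contains $E^+$. Consequently $E^+\subseteq K$, and $0\le B_i\le2\tau$ on $E^+$ for every unflagged $i$.

By (7), each $z\in E_k$ has $|z-\bar w_k|_{\Sigma_k}\le1/8$. For unflagged $i$, the subgradient inequality on $E^+$ gives
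$$\|g_i(z)-g_i(a)\|_{\Sigma_k}\le16\tau .$$
Represent an affine function $\ell$ by the vector $(\ell(w_k),A_k^{1/2}\nabla\ell)\in\mathbb R^{1+M}$. The vector representing $b_{i,z}$ then has norm at most $20\tau$.

Given $z$ and the flags, the estimate (6) is unbiased. Its mean squared error in this representation is at most $(20C\tau)^2/n=400\delta^2/P^5$. The error thus exceeds $\delta$ with probability at most $400/P^5$. A union bound over at most $P$ estimates proves (8). ∎

Let $\ell_k^0=\sum_j\lambda_j\ell_{y_j}$ be the corresponding mixture of exact tangents. Then $\ell_k^0\le F$, and (8) also holds for the pair $\bar\ell_k,\ell_k^0$.

**Lemma 7.** On the event in the proof of Lemma 6,
$$\bar\ell_k\le F+2\delta\ \text{ on }E_k,\qquad F(z_k)\le\min_{E_k}\bar\ell_k+3\delta=\bar\ell_k(w_k)-\rho\sigma_k+3\delta . \tag{9}$$

*Proof.* The first inequality follows from (8). For the second, let $w^\circ$ minimize $\hat F=\max_j\tilde\ell_{y_j}$ on $E_k$. It suffices to find $j$ with $\tilde\ell_{y_j}(y_j)\le\hat F(w^\circ)+\delta$, and then apply (8) at $z_k$. Such a $j$ clearly exists if some slope is zero.

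Otherwise, put $\alpha=\delta/(10C)$. By Lemma 1, the cuts leave a volume fraction of at most $(1-1/e)^P$. This is less than $\alpha^M$, because $M\ln(1/\alpha)\le2H\le P/20$. Hence some point $w\in w^\circ+\alpha(E_k-w^\circ)$ is removed by some cut $j$. Every slope in (6) has Euclidean norm at most $5C$, and $E_k\subseteq\mathcal W$. Therefore
$$\tilde\ell_{y_j}(y_j)<\hat F(w)\le\hat F(w^\circ)+10C\alpha=\hat F(w^\circ)+\delta. \qquad ∎$$

The minimizer of $\bar\ell_k$ on $E_k$ is $w_k^+=w_k-A_kv_k$. The next lemma says that step 4 moves the center of the ellipsoid close to this point. It is proved in the Appendix.

**Lemma 8.** Let $\rho$ be a sufficiently small absolute constant. If (7) holds at iteration $k$ and $\sigma_k>\gamma$, then
$$\ln\mathbb E_{w\sim\nu_k}e^{-\langle v_k,w-w_k\rangle}\le2\rho^2/3 .$$
If (7) also holds at iteration $k+1$, then $|z-w_k^+|_k\le\rho^2$ implies $|z-w_{k+1}|_{k+1}\le\rho/2$.

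**Lemma 9.** Suppose that the events of Lemmas 5 and 6, and condition (7), hold throughout the phase. Then the phase ends at some iteration $k\le k_{\max}$, and
$$F(z_k)-F^*\le2\Gamma/P^2,\qquad\sum_j\lambda_jB(w^*;y_j)\le2\Gamma/P^2 . \tag{10}$$

*Proof.* Put $e_k=F(z_k)-F^*\in[0,2]$. Let $\Phi_k$ be the potential of Lemma 2 for $\nu_k$, evaluated at $w^*$. Then $\Phi_1=0$. Each update has $\|v_k\|\le5C/\gamma$, so $\|\theta_k\|\le5CP^4/\varepsilon$. Lemma 2 gives $\Phi_k\ge-H$.

*Decrease of the potential.* Suppose inductively that $\Phi_k\le0$. Lemma 2 and (7) imply $|w^*-w_k|_k\le P-1$. Hence, by (8),
$$\bar\ell_k(w^*)\le\ell_k^0(w^*)+P\delta\le F^*+P\delta . \tag{11}$$
Suppose that $\sigma_k>\gamma$. Then $(P+3)\delta\le\rho\sigma_k/3$, and (9) and (11) give
$$\langle s_k,w_k-w^*\rangle\ge\rho\sigma_k+e_k-(P+3)\delta\ge\tfrac23\rho\sigma_k+e_k .$$
Multiply by $\rho/\sigma_k$ and apply (4) and Lemma 8. This yields
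$$\Phi_{k+1}\le\Phi_k-\rho\,e_k/\sigma_k, \tag{12}$$
which also completes the induction.

*Decrease of the loss.* By (9), $\bar\ell_k(z_k)-\bar\ell_k(w_k^+)\le5\delta$. If $\sigma_k>\gamma$, expanding the square gives
$$|z_k-w_k^+|_k^2\le2\rho^2+2\langle v_k,z_k-w_k\rangle=\frac{2\rho}{\sigma_k}\big(\bar\ell_k(z_k)-\bar\ell_k(w_k^+)\big)\le\frac{10\rho}{P^2}\le\rho^4 .$$
By Lemma 8, every iteration $k\ge2$ therefore has $|z_{k-1}-w_k|_k\le\rho/2$. Applying (9) twice,
$$F(z_{k-1})\ge\bar\ell_k(w_k)-\rho\sigma_k/2-2\delta\ge F(z_k)+\rho\sigma_k/2-5\delta .$$
If $\sigma_k>\gamma$, this implies
$$e_{k-1}\ge e_k+\rho\sigma_k/4 . \tag{13}$$

*Number of iterations.* Consider the iterations with $\sigma_k>\gamma$. By (12), at most $H/(\rho\sqrt M)$ of them have $e_k\ge\sqrt M\sigma_k$. The others satisfy $e_k+\gamma\le2\sqrt M\sigma_k$. For each of those with $k\ge2$, (13) gives
$$e_{k-1}+\gamma\ge\Big(1+\frac{\rho}{8\sqrt M}\Big)(e_k+\gamma).$$
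The sequence $e_k+\gamma$ is nonincreasing and lies in $[\gamma,3]$. So this case occurs at most
$$\frac{16\sqrt M}{\rho}\ln\frac3\gamma\le\frac{16H}{\rho\sqrt M}$$
times. The total is at most $1+17H/(\rho\sqrt M)<k_{\max}$.

*The last iteration.* Here $\sigma_k\le\gamma$, so (9) and (11) give
$$F(z_k)-\ell_k^0(w^*)\le\langle s_k,w_k-w^*\rangle+(P+3)\delta\le2P\gamma=2\Gamma/P^2 .$$
The left side equals $e_k+\sum_j\lambda_jB(w^*;y_j)$, and both terms are nonnegative. ∎

**Theorem 2.** Under Assumption 1, Algorithm 2 returns $\hat w$ with $F(\hat w)-F^*\le\varepsilon$ with probability at least $0.9$. It makes
$$O\big(C\sqrt M\,L^3\big)+(ML)^{O(1)}$$
client evaluations. Only $O(CL)+(ML)^{O(1)}$ of them compute and upload a subgradient. Steps that address all clients, namely probing and anchor collection, occur $O(\sqrt M\,L^2)$ times.

*Proof.* There are $O(L)$ phases and $O(\sqrt M L^2)$ iterations in total. These numbers are at most $P$ and $P^2$, respectively.

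Initially $B(w^*;0)\le2$. By (10) and Markov's inequality, each new anchor satisfies $B(w^*;a)\le\Gamma/2$, except with probability $4/P^2$. Add the failure probabilities of Lemma 5 over the phases, and those of (7) and Lemma 6 over the iterations. The total is $O(1/P)$.

At most $2P^8$ samples are drawn from the distributions $\nu_k$. Running the sampler with $\xi=P^{-9}$ therefore adds at most $2/P$ to the failure probability. For large $c_0$, the sum is below $0.1$. The last phase has $\Gamma\le2\varepsilon$, so (10) gives the required accuracy.

It remains to count evaluations.

- Probing uses $CJ$ loss evaluations per iteration, or $O(C\sqrt ML^3)$ in total.
- Anchor collection uses $O(CL)$ subgradients.
- Flagged clients compute at most $P\cdot JC/P^3$ subgradients per iteration, or $O(CL)$ in total.
- The sampled terms in (6) use $P^{O(1)}$ subgradients.
- The sampler makes $P^{O(1)}$ membership queries, each costing $P^4$ loss evaluations. ∎

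**Remark 4 (Origin of the square root).** Inequality (12) makes progress when $e_k/\sigma_k$ is large, and (13) makes progress when it is small. The potential can fall by $\tilde O(M)$, while $\ln(e_k+\gamma)$ can fall by $\tilde O(1)$. The two counts balance at $e_k/\sigma_k=\sqrt M$.

**Remark 5 (Point-to-point links).** Sending every query separately costs $\tilde O(CM^{3/2}+\mathrm{poly}(M))$ real numbers in total. Measured in real numbers, this extends the leading term of the linear programming bound in [6] to all convex losses.

## V. Lower Bounds

In this section, $m_i=1/C$ for all $i$.

### A. Client Evaluations

**Theorem 3.** Let $C\ge4$ and $\varepsilon\le1/(6CM)$. Consider a randomized algorithm that accesses the losses through at most $q$ queries, each returning $F_i(w)$ and $\nabla F_i(w)$. Suppose that, on every instance satisfying Assumption 1, its error is at most $\varepsilon$ with probability at least $2/3$. Then
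$$q\ge\frac C{32}\left\lfloor\frac1{12}\sqrt{\frac M{\ln(2CM)}}\right\rfloor .$$

*Proof.* Put $\omega=4\sqrt{\ln(2CM)/M}$ and $n=\lfloor1/(3\omega)\rfloor$. We may assume $n\ge1$. Suppose that $q<Cn/32$.

*The instance.* Draw a uniformly random orthonormal system $u_1,\dots,u_n$ and independent uniform clients $\pi_1,\dots,\pi_n$. For $0\le t\le n$, define
$$N_t(x)=\max\big\{\langle y,x\rangle:\ \|y\|\le1,\ \ |\langle y,u_j\rangle|\le\omega\ \text{ for all }j\le t\big\}.$$
Define the affine *links*
$$\chi_1(x)=3n-\langle u_1,x\rangle,\qquad\chi_j(x)=\langle u_{j-1}-u_j,x\rangle-2\quad(2\le j\le n),$$
and the functions
$$\phi_i^t(x)=\max\Big\{0,\ \ 2\omega N_t(x)-1,\ \max_{j\le t:\ \pi_j=i}\chi_j(x)\Big\}.$$
The losses $F_i(w)=\phi_i^n(3Mw)/(6M)$ are convex and $1$-Lipschitz. The oracle returns a subgradient of the first active piece, in the displayed order with links ordered by index. For $N_t$, it uses the maximizer $y$ of least norm. We work in the variable $x=3Mw$.

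The point $x^*=3n\sum_ju_j$ has norm at most $3M$. It makes every link nonpositive, and $2\omega N_n(x^*)\le6\omega^2n^2<1$. Thus $F^*=0$.

At an $\varepsilon$-optimal point, every $\phi_i^n(x)$ is at most $6MC\varepsilon\le1$. This gives $\langle u_1,x\rangle\ge3n-1$ and $\langle u_j,x\rangle\ge\langle u_{j-1},x\rangle-3$. It follows that
$$\langle u_n,x\rangle\ge2,\qquad\omega N_n(x)\le1 . \tag{14}$$

*An ideal oracle.* The ideal oracle keeps a stage $t$, initially $0$. When client $i$ is queried, it increases $t$ for as long as $t<n$ and $\pi_{t+1}=i$. It then answers according to $\phi_i^t$.

Condition on $\pi$, the algorithm's random seed, the run so far, and $u_1,\dots,u_t$. The remaining vectors $u_j$ are then uniform in the orthogonal complement of $u_1,\dots,u_t$. Let $z$ be the projection of the current query $x$ onto this complement. By concentration on the sphere, for each $j>t$, the inequality
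$$|\langle u_j,x\rangle|\le\omega\|z\| \tag{15}$$
fails with probability at most $2e^{-M\omega^2/4}=2(2CM)^{-4}$. The same holds for the output. Since $(q+1)n\le2CM$, all these inequalities hold with probability at least $0.99$.

*The two oracles agree.* Assume (15). The least-norm maximizer in $N_t(x)$ lies in the span of $u_1,\dots,u_t,z$. By (15), it is feasible for $N_n$. Hence $N_n(x)=N_t(x)\ge\|z\|$, and the two least-norm maximizers coincide. For $j\ge t+2$,
$$\chi_j(x)\le2\omega\|z\|-2<2\omega N_t(x)-1,$$
so these links are inactive. The queried client does not own link $t+1$. The real and ideal runs are therefore identical.

If the final stage is less than $n$, the output satisfies $\langle u_n,x\rangle\le\omega\|z\|\le\omega N_n(x)$. By (14), it is not $\varepsilon$-optimal.

*Reaching stage $n$ is unlikely.* In the ideal run, call a stage *short* if it is entered and then left after fewer than $\lfloor C/4\rfloor$ further queries. Until stage $t$ is left, the answers do not depend on $\pi_{t+1}$. For the stage to be short, $\pi_{t+1}$ must therefore lie in a list of at most $\lfloor C/4\rfloor$ clients that is independent of it. This list includes the client whose query entered the stage. So each stage is short with probability at most $1/4$.

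A completed stage that is not short takes at least $C/8$ queries. Since $q<Cn/32$, reaching stage $n$ requires more than $3n/4$ short stages. By Markov's inequality, this has probability at most $1/3$. The success probability on the random instance is at most $1/3+0.01<2/3$, a contradiction. ∎

### B. Uplink Traffic

The next bound uses a standard argument from distributed mean estimation. See [4], [23] for related results.

**Proposition 1.** Suppose that the coordinator's output has expected error at most $\varepsilon$ on every instance satisfying Assumption 1. Then, on some instance, the expected uplink traffic is at least $\frac{CM}2\log_2\frac1{70C\varepsilon}$ bits.

*Proof.* Draw $v_1,\dots,v_C$ independently and uniformly from the centered cube of side $1/\sqrt M$. Let $F_i(w)=\frac14\|w-v_i\|^2$ when $\|w-v_i\|\le2$, and $F_i(w)=\|w-v_i\|-1$ otherwise. On $\mathcal W$, we have $F(w)-F^*=\frac14\|w-\bar v\|^2$, where $\bar v$ is the average of the $v_i$.

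Let $\Pi$ consist of the transcript and all random seeds. The inputs consistent with $\Pi$ form a product set, so the $v_i$ remain independent given $\Pi$. Therefore
$$4\varepsilon\ge\mathbb E\|\hat w-\bar v\|^2\ge\frac1{C^2}\sum_{i,j}\mathbb E\operatorname{Var}(v_{ij}\mid\Pi).$$
The average conditional variance of a coordinate is thus at most $4C\varepsilon/M$. By the Gaussian maximum-entropy bound and Jensen's inequality, the conditional differential entropy of the inputs is at most $\frac{CM}2\log_2(8\pi eC\varepsilon/M)$. Their unconditional entropy is $-\frac{CM}2\log_2M$. The difference is the mutual information between the inputs and $\Pi$, which is at most the expected uplink traffic. Finally, $8\pi e<70$. ∎

**Corollary 1 (Optimality).**

1. Suppose that $C\ge M$ and $\varepsilon\le(70C)^{-2}$. The optimal expected uplink traffic lies between $\Omega(CM\log(1/\varepsilon))$ and $O(CM\log^2(1/\varepsilon))$ bits.
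2. There is an absolute constant $c$ with the following property. If $C\ge M^c$, $M\ge144\ln(2CM)$, and $\varepsilon\le1/(6CM)$, then the optimal number of client evaluations is $\tilde\Theta(C\sqrt M)$.

## VI. Conclusions

For large client populations, we determined up to logarithmic factors the uplink traffic and the number of client evaluations needed for high-accuracy convex federated learning. On average, a client uploads $\tilde\Theta(M)$ bits and evaluates its loss $\tilde\Theta(\sqrt M)$ times, however heterogeneous the data are.

Several questions remain outside these results. We have not proved that the $M^2$ term in Theorem 1 is necessary when $C<M$. A quadratic lower bound is known for binary first-order oracles [24]. The additive polynomial in Theorem 2 has a large degree, so Algorithm 2 settles a complexity question and is not a practical method. Finally, Theorem 3 counts evaluations, and it does not determine the bit complexity when the downlink is charged separately for every client.

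## Appendix

*Proof of Lemma 2.* Let $\alpha=1/(1+2\Lambda)$. The set $w+\alpha(K-w)$ lies in $K$ and has volume $\alpha^M\operatorname{vol}K$. On this set, $V\le V(w)+1$. Restricting the integral to it gives $\Phi(w)\ge-H$.

For the second claim, put $d=|w-\bar w|_\Sigma$. Choose $v$ with $\|v\|_\Sigma=1$ and $\langle v,w-\bar w\rangle=d$. Let
$$U=\{y\in K:\langle v,y-\bar w\rangle\ge0\},\qquad U'=(w+U)/2 .$$
By Lemma 1, $\nu(U)\ge1/e$ and $\nu(U')\le e^{1-d/2}$. The density of $\nu$ is $p=e^{-\Phi}/\operatorname{vol}K$. Log-concavity and the first claim give, for $y\in K$,
$$p\Big(\frac{w+y}2\Big)\ge p(y)\sqrt{\frac{p(w)}{p(y)}}\ge p(y)\,e^{-(\Phi(w)+H)/2}.$$
Integrating over $U$ shows that $\nu(U')\ge2^{-M}e^{-1-(\Phi(w)+H)/2}$. Comparing the two bounds on $\nu(U')$ yields $d\le4+2M\ln2+H+\Phi(w)$. ∎

*Proof of Lemma 8.* The statement is affine invariant, so take $\bar w_k=0$ and $\Sigma_k=I$. Write $v=v_k$. By (7), $\|v\|=\rho+O(\rho^2)$.

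For $w\sim\nu_k$ and a unit vector $u$, put $X=\langle v,w\rangle$ and $Z=\langle u,w\rangle$. Expand $e^{-X}$ by Taylor's theorem. Bound the remainders using the Cauchy–Schwarz inequality and the tails in Lemma 1. Uniformly in $u$ and $M$,
$$\mathbb Ee^{-X}=1+\tfrac12\rho^2+O(\rho^3),\qquad\mathbb EZe^{-X}=-\langle u,v\rangle+O(\rho^2),\qquad\mathbb EZ^2e^{-X}=1+O(\rho).$$
Since $|\langle v,w_k\rangle|=O(\rho^3)$, the first expansion proves the first claim for small $\rho$.

The distribution $\nu_{k+1}$ is proportional to $e^{-X}\nu_k$. The three expansions therefore give
$$\|\bar w_{k+1}+v\|=O(\rho^2),\qquad\|\Sigma_{k+1}-I\|_{\mathrm{op}}=O(\rho).$$
Using (7) at both iterations, we obtain $\|w_{k+1}-w_k^+\|=O(\rho^2)$. Both $A_k$ and $A_{k+1}$ are within $O(\rho)$ of $I$ in operator norm. Hence $|z-w_k^+|_k\le\rho^2$ implies $|z-w_{k+1}|_{k+1}=O(\rho^2)$, which is at most $\rho/2$ for small $\rho$. ∎
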